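# The Critical Radius for Collaborative Indirect Influencing on Graphs with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest ball in which $N$ nodes can keep themselves and a target that they repel, when each node measures the target in independent white noise and shares data over a graph. For a constant interaction gain, a Gaussian initial error and neighborhoods that satisfy a growth condition, we give a formula for the critical radius. Below it, every controller fails within logarithmic time with high probability, whatever its memory or learning law. Above it, an explicit controller succeeds for an exponentially long time. The transition is sharp when each node effectively pools $o(N)$ sensors. For fixed noise intensity $\sigma$, gain $g_0$ and positive latency, the critical radius is asymptotic to $\sigma\sqrt{4\pi g_0N/27}$ on every graph.

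## I. Introduction

Animals, crowds and uncooperative vehicles accept no commands, but they react to the agents around them. Steering such a target through these reactions is the indirect influence problem. When a team shares the task, two design questions are how performance depends on the size of the team and how much communication can improve it.

Existing designs use switched adaptive control [2], geometric reductions [3] and implicit control [4], and the number of herders needed for many targets is studied in [5]. Gardenswartz, Fallin, Nino and Dixon [1] combine backstepping with an adaptive graph neural network (GNN). Assuming exact measurements, they state an ultimate bound on the errors of the target and the nodes, and they propose that sharing the workload makes the method scale.

With exact measurements and a constant repulsive gain, high-gain feedback works without any communication. A limit appears once the sensors are noisy. Each added node supplies one more sensor, but it also makes the target more unstable.

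Known lower bounds do not resolve this trade-off. Information-theoretic limits [6]–[8] concern the total information that reaches the controller. Here that total is ample, since pooling all sensors gives an estimation error independent of $N$. The graph-dependent limits in [9], [10] concern linear feedback. With decentralized information, nonlinear controllers can signal through the plant and outperform linear ones [11], and even the scalar two-controller problem in [12] is solved only up to a constant factor.

This work finds the exact asymptotic limit over all controllers for the dynamics of [1] with constant gain $g_0$ and noisy sensors. Let $a=Ng_0$, and suppose node $i$ receives the data of node $j$ with delay $\tau_{ij}$. Define

$$
R_c\triangleq\sigma\sqrt{\pi a}\,\max_{0<\lambda\le1}\frac{\sqrt\lambda\,(1-\lambda)}{\Lambda(\lambda)},\qquad
\Lambda(\lambda)\triangleq\frac1N\sum_{i}\Big(\sum_{j}\mathrm e^{-2\lambda a\tau_{ij}}\Big)^{1/2}.\tag{1}
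$$

The number $b\triangleq\Lambda(1)^2\in[1,N]$ counts the sensors that a node effectively pools. Under the growth condition in Assumption 3.1, no controller holds the radius $(1-\varepsilon)R_c$ for longer than $O(\log(2N/b))/a$, except with small probability. As $N/b\to\infty$, an explicit controller holds $(1+\varepsilon)R_c$ for time $\exp(\Omega(N/b))/a$ with probability tending to one. It also tolerates bounded unknown dynamics and a small relative error in the gain.

Our lower bound builds on the relative entropy approach to mean-field limits [13], [14]. Its errors grow exponentially in time, and we need them to grow more slowly than the instability being detected. We achieve this with a fictitious high-gain observer, which borrows the idea of decoupling by noisy conditioning from stochastic localization [15]. The controller uses noise as dither [16] and periodic gains [17]. Its filter design adapts an iteration from the oscillation theory of delay equations [18].

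## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb R^n$ is $\mathbf h_1,\dots,\mathbf h_n$, and $t_+\triangleq\max\{t,0\}$. A bar denotes a team average, as in $\bar w\triangleq N^{-1}\sum_iw_i$. Euler's number is $\mathrm e$, with $\mathrm e^{-\infty}=0$, and $X$ is a standard normal variable.

### B. Graphs

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,N\}$. Communication is described by delays $\tau_{ij}=\tau_{ji}\in[0,\infty]$ with $\tau_{ii}=0$. There are two main cases.

- *Latency model.* Each hop takes time $\tau$, so $\tau_{ij}=\tau\operatorname{dist}(i,j)$. Messages may have any content.
- *Receptive field model.* Here $\tau_{ij}=0$ for $j$ in the $k$-hop ball $\overline{\mathcal N}_i^k$, and $\tau_{ij}=\infty$ otherwise. This describes $k$ instantaneous message-passing layers applied to the sensor records, followed by arbitrary local processing.

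### C. Probabilistic Tools

We use three standard facts, in which $v$ is a standard vector Brownian motion.

**(F1)** Let $\varphi$ be progressively measurable with $\sup_{t\le T}\mathbb E\exp(x\|\varphi(t)\|^2)<\infty$ for some $x>0$. By Girsanov's theorem [19, Sec. 3.5], $v+\int\varphi$ is a Brownian motion on $[0,T]$ under an equivalent measure $\mathbb Q$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $D=\frac12\mathbb E\int_0^T\|\varphi\|^2$. Every bounded $F$ satisfies $\mathbb EF\le D+\log\mathbb E_{\mathbb Q}\mathrm e^F$.

**(F2)** For deterministic $\varphi$, the total variation distance between the laws of $v$ and $v+\int\varphi$ is $\mathbb P(|X|\le\|\varphi\|_{L^2}/2)\le\|\varphi\|_{L^2}/\sqrt{2\pi}$.

**(F3)** Let $F_1,\dots,F_N\in[-1,1]$ be functions of independent random elements, each of which enters at most $B\ge1$ of the functions. Then $q=N^{-1}\sum_i(F_i-\mathbb EF_i)$ satisfies

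$$\mathbb E\,\mathrm e^{xq}\le \mathrm e^{x^2B/(2N)}\quad(x\in\mathbb R),\qquad \mathbb E\,\mathrm e^{Nq^2/(4B)}\le\sqrt2 .$$

The first bound combines Finner's inequality [20] with Hoeffding's lemma. The second follows by averaging the first over a Gaussian $x$.

## III. Problem Formulation

### A. System Dynamics

As in [1], the nodes $y_i\in\mathbb R^n$ and the target $x_0\in\mathbb R^n$ obey

$$\dot y_i=f(Q_i)+u_i,\qquad \dot x_0=h(x_0)+\sum_{i\in V}g(x_0,y_i)(x_0-y_i),\tag{2}$$

where $Q_i$ collects the states of node $i$ and its neighbors. We take $f$, $g$ and $h$ to be locally Lipschitz. The desired trajectory $x_d\in\mathcal C^1$ is known to all nodes. Let $e\triangleq x_0-x_d$ and $w_i\triangleq y_i-x_d$.

The *nominal plant* has $f=h=0$, $g\equiv g_0>0$ and constant $x_d$. It meets the boundedness assumptions of [1], and a lower bound for it applies to every class of plants that contains it. The gain simulated in [1] is constant to within 1% at distances up to 100 m.

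Node $i$ knows $y_i$ and measures $x_0-y_i$ in white noise. Adding $w_i$ to this measurement gives the record

$$Z_i(t)=\int_0^te(t')\,dt'+\sigma v_i(t),\tag{3}$$

where $v_1,\dots,v_N$ are independent standard Brownian motions in $\mathbb R^n$. The states $y_i(0)$ are deterministic. The error $e(0)$ is independent of the noise and is centered Gaussian with covariance $r^2\sigma^2g_0I_n$, where $r>0$ is arbitrary.

A controller is *admissible* if $u_i(t)$ is computed from $t$, an independent random seed shared by the team, the past of $y_i$, and the records $Z_j|_{[0,t-\tau_{ij}]}$, $j\in V$. For the nominal plant we require only two things: $w_i(t)$ is a jointly measurable function of $t$, the seed and these records, and the closed loop has a weak solution with continuous paths.

In the latency model, the triangle inequality makes any states or weights received from neighbors functions of the same data. Hence, the controller of [1] is admissible when it is run with latency on filtered measurements.

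### B. Control Objective

The team *holds the radius* $R$ on a time interval if $\|e\|\le R$ and $\|w_i\|\le R$ for all $i\in V$ throughout that interval. The objective is to hold a small radius for a long time. Let $\ell_{ij}\triangleq a\tau_{ij}$.

**Assumption 3.1.** For a constant $\beta\ge1$, all $i\in V$ and all $t\ge0$,

$$|\{j:\ell_{ij}\le t\}|\le B(t)\triangleq\beta b\,\mathrm e^{t/3}.$$

Section VI verifies this assumption for three families, with $\beta$ independent of $N$. Fix $\varepsilon\in(0,1/2]$. Throughout, $c,C,C_1,\dots$ denote positive constants that depend only on $(n,\beta,r,\varepsilon)$.

For $\lambda\ge1/3$ and $L\ge0$, Assumption 3.1 gives

$$\sum_{j:\ell_{ij}\ge L}\mathrm e^{-2\lambda\ell_{ij}}\le\int_L^\infty\tfrac23\mathrm e^{-2t/3}B(t)\,dt=2\beta b\,\mathrm e^{-L/3}.\tag{4}$$

Thus $b\le\Lambda(\lambda)^2\le2\beta b$ on $[1/3,1]$. The function $\Lambda$ is nonincreasing and $\sqrt\lambda(1-\lambda)$ increases on $(0,1/3]$. Therefore, the maximum in (1) is attained at some $\lambda_*\in[1/3,1)$.

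Theorems are stated in the original units. In the design and the proofs, we measure time in units of $1/a$ and length in units of $R=(1\pm\varepsilon)R_c$, and we multiply $Z_j$ by $a/R$. Then (2) and (3) become

$$\dot e=e-\bar w+d,\qquad dZ_j=e\,dt+s\,dv_j,\qquad s\triangleq\sigma\sqrt a/R,\tag{5}$$

where

$$d=\frac{h-\dot x_d}{aR}+\frac1N\sum_i\Big(\frac{g(x_0,y_i)}{g_0}-1\Big)(e-w_i),$$

with $h$ and $\dot x_d$ in the original units. Let $\gamma\triangleq s/\sqrt N$, so that $e(0)$ has covariance $r^2\gamma^2I_n$. By (1) and (4), $cb\le s^2\le Cb$, and

$$\frac{\Lambda(\lambda)}{s\sqrt{\pi\lambda}}\ge\frac R{R_c}(1-\lambda)\quad\text{for }0<\lambda\le1,\ \text{with equality at }\lambda_*.\tag{6}$$

## IV. Control Synthesis

In this section, $R=(1+\varepsilon)R_c$. Each node passes a matched filter through a saturation. Sensor noise makes the team's average response nearly linear, and the filter is chosen so that this response cancels one coordinate of $e$ in finite time.

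### A. Saturation Design

Let $\psi(x)\triangleq A\tanh(\kappa x)$ with $0<A<1$ and $\kappa>0$, and let $\Psi(x)\triangleq\mathbb E\psi(x+X)$. Since $\Psi(0)=0$ and $|\Psi''|\le\mathbb E|X^2-1|\le2$,

$$|\Psi(x)-\Psi'(0)x|\le x^2.\tag{7}$$

Moreover, $\Psi'(0)=\mathbb E[X\psi(X)]\to\sqrt{2/\pi}$ as $A\to1$ and $\kappa\to\infty$.

Let $\mu\triangleq\Psi'(0)/s$, and let $\Lambda_L$ be $\Lambda$ with the inner sum restricted to $\ell_{ij}\le L$. By (4) and (6), we can select $A$, $\kappa$ and $L$, depending only on $\varepsilon$ and $\beta$, such that

$$\mu\Lambda_L(\lambda)\ge(1+\varepsilon/2)\sqrt{2\lambda}\,(1-\lambda)\tag{8}$$

on $[1/3,1]$. By the monotonicity of the two sides on $(0,1/3]$, (8) holds on all of $(0,1]$.

### B. Filter Design

Define the filter profile $\rho$ by $\rho(0)=1$ and

$$\dot\rho=\rho-\frac\mu N\sum_iJ_i,\qquad J_i(t)\triangleq\Big(\sum_{j:\ell_{ij}\le L}\int_0^{(t-\ell_{ij})_+}\rho^2\Big)^{1/2}.\tag{9}$$

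On bounded intervals the right-hand side is Lipschitz in the supremum norm, so (9) has a unique $\mathcal C^1$ solution.

**Proposition 4.1.** The profile $\rho$ has a first zero $T_0\in[c,C]$. On $[0,T_0]$, $0\le\rho\le C$ and $J_i\le Cs$.

*Proof.* Let $T_0\le\infty$ be the first zero. Put $\lambda_0=\varepsilon/8$, and choose $S$ such that $(1+\varepsilon/2)\sqrt{1-\mathrm e^{-2\lambda_0S}}\ge1+\varepsilon/4$.

Suppose that $\dot\rho\le\lambda\rho$ on $[t_1,T_0)$ for some $\lambda\in[\lambda_0,1]$. Then $\rho(t')\ge\rho(t)\mathrm e^{-\lambda(t-t')}$ for $t_1\le t'\le t<T_0$. For $t\in[t_1+L+S,T_0)$, restricting each integral in (9) to $[t-\ell_{ij}-S,\,t-\ell_{ij}]$ and using (8) yields

$$1-\frac{\dot\rho(t)}{\rho(t)}\ge\mu\Lambda_L(\lambda)\sqrt{\frac{1-\mathrm e^{-2\lambda S}}{2\lambda}}\ge(1+\varepsilon/4)(1-\lambda).\tag{10}$$

The supposition holds with $\lambda=1$ and $t_1=0$. In that case the middle term of (10) is at least $c$, because $\mu\Lambda_L(1)\ge\mathrm e^{-L/2}\mu\Lambda_L(1/2)\ge\mathrm e^{-L/2}/2$. Each further use of (10) multiplies the gap $1-\lambda$ by $1+\varepsilon/4$. After at most $C$ uses, the supposition holds with $\lambda=\lambda_0$.

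One more use gives a time $t_2\le C$ such that either $T_0\le t_2$ or $\dot\rho\le-\varepsilon\rho/16$ on $[t_2,T_0)$. In the second case, $\rho$ decreases and every $J_i$ is nondecreasing, so $\dot\rho\le\dot\rho(t_2)\le-\varepsilon\rho(t_2)/16$. Thus $T_0\le t_2+16/\varepsilon$.

On $[0,T_0]$ we have $\rho\le\mathrm e^{T_0}$, and so $J_i\le C\sqrt{B(L)}\le Cs$. Then $\dot\rho\ge-C$, which gives $T_0\ge c$. ∎

### C. Control Design

Divide time into slots of length $T_0$, and assign the coordinates $m=1,\dots,n$ to the slots cyclically. With time measured from the start of the current slot, node $i$ computes

$$\zeta_i(t)\triangleq\frac1{sJ_i(t)}\sum_{j:\ell_{ij}\le L}\int_0^{(t-\ell_{ij})_+}\rho\,\mathbf h_m^\top dZ_j,\qquad w_{d,i}\triangleq\psi(\zeta_i)\mathbf h_m,\tag{11}$$

where $\zeta_i(0)\triangleq0$. In the original units, the controller is

$$u_i=k_2(y_{d,i}-y_i)+\dot x_d,\qquad y_{d,i}\triangleq x_d+Rw_{d,i}.\tag{12}$$

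This keeps the backstepping form of [1], with a new virtual control. It requires a common clock and offline knowledge of $a$, $\sigma$ and the delays.

By the Cauchy–Schwarz inequality, changing the path $e$ by $\Delta$ changes $\zeta_i(t)$ by at most

$$s^{-1}\sqrt{B(L)T_0}\,\sup_{[0,t]}\|\Delta\|\le C\sup_{[0,t]}\|\Delta\|.\tag{13}$$

In particular, the closed loop has a unique pathwise solution when $f$, $g$ and $h$ are bounded.

## V. Stability Analysis

### A. Above the Critical Radius

**Theorem 5.1.** Let Assumption 3.1 hold and let $R=(1+\varepsilon)R_c$. There is $\delta_0>0$, depending only on $(n,\beta,r,\varepsilon)$, with the following property. Suppose that $0<\delta\le\delta_0$, $\|w_i(0)\|\le R$ for all $i$, and

$$|g-g_0|\le\delta g_0,\qquad\|h\|+\|\dot x_d\|\le\delta aR,\qquad k_2\ge a/\delta,\qquad\|f\|\le\delta k_2R.$$

Then the controller (12) keeps $\|w_i\|\le R$ at all times, and for every $t\ge0$,

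$$\mathbb P\Big(\sup_{[0,t]}\|e\|>C\delta R\Big)\le C(1+at)\exp(-c\,\delta^2N/b).$$

*Proof.* In normalized units, $\dot w_i=(k_2/a)(w_{d,i}-w_i+\varphi_i)$ with $\|\varphi_i\|\le\delta$. If $\delta_0\le1-A$, the unit ball is invariant for $w_i$. Integrating this equation within a slot gives

$$\Big\|\int_0^t(\bar w_d-\bar w)\Big\|\le(2+T_0)\delta.\tag{14}$$

Also, $\|d\|\le\delta(2+\|e\|)$.

Consider a slot for coordinate $m$ that starts at $e=\theta$. Let

$$X_i(t)\triangleq\frac1{J_i(t)}\sum_{j:\ell_{ij}\le L}\int_0^{(t-\ell_{ij})_+}\rho\,\mathbf h_m^\top dv_j,$$

$$q(t)\triangleq\frac1N\sum_i\big[\psi(\theta_mJ_i/s+X_i)-\Psi(\theta_mJ_i/s)\big].$$

Given the history before the slot, each $X_i(t)$ with $t>0$ is standard normal. Since the delays are symmetric, each $v_j$ enters at most $B(L)\le Cb$ of these variables. Call the slot *good* if $T_0^{-1}\int_0^{T_0}|q|\le\delta$. By (F3), Jensen's inequality in $t$ and Markov's inequality, a slot fails to be good with probability at most $2\exp(-c\delta^2N/b)$.

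Define the path $\xi$ by $\xi_m=\theta_m\rho$ and $\xi_{m'}=\theta_{m'}\mathrm e^t$ for $m'\ne m$. By (9),

$$\dot\xi=\xi-\theta_m\mu\bar J\,\mathbf h_m,\qquad \xi(T_0)=\mathrm e^{T_0}(I_n-\mathbf h_m\mathbf h_m^\top)\theta.\tag{15}$$

Let $\Delta=e-\xi$. If $e$ were equal to $\xi$, then (11) would give $\zeta_i=\theta_mJ_i/s+X_i$. Hence, (7), (13) and Proposition 4.1 yield

$$\|\bar w_d(t)-\theta_m\mu\bar J(t)\mathbf h_m\|\le C\sup_{[0,t]}\|\Delta\|+C\|\theta\|^2+|q(t)|.$$

Subtract (15) from (5), integrate, and apply (14) and Grönwall's inequality. In a good slot with $\|\theta\|\le1$, this gives

$$\sup_{[0,T_0]}\|\Delta\|\le C(\|\theta\|^2+\delta).$$

The product of the $n$ matrices in (15) is zero. Consider a cycle of $n$ good slots that starts at $\theta$, with $\|\theta\|$ and $\delta$ below a small constant. Then $\|e\|\le C_1(\|\theta\|+\delta)$ throughout the cycle, and $\|e\|\le C_1(\|\theta\|^2+\delta)$ at its end. For small $\delta_0$, such a cycle maps the ball of radius $2C_1\delta$ into itself.

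Since $\gamma^2\le Cb/N$, the initial error lies outside this ball with probability at most $C\exp(-c\delta^2N/b)$. A union bound over the at most $at/T_0+n$ slots involved completes the proof. ∎

Fix $\sigma$, $g_0$, $\beta$ and a small $\delta$, and let $N/b\to\infty$. Then $R\to\infty$, so any fixed bounds on $f$, $h$, $\dot x_d$ and $w_i(0)$ are eventually covered. The radius $R$ is held for time $\exp(c\delta^2N/(2b))/a$ with probability tending to one.

### B. Below the Critical Radius

Now let $R=(1-\varepsilon)R_c$ and consider the nominal plant, for which $d=0$. A *bounded policy* is a family of jointly measurable functionals $w_i(t)$ of the records $Z_j|_{[0,t-\ell_{ij}]}$ with $\|w_i\|\le1$. For $e(0)=\theta$,

$$e(t)=\mathrm e^t\theta-\int_0^t\mathrm e^{t-t'}\bar w(t')\,dt'\tag{16}$$

is a causal functional of $Z$ that is bounded on bounded intervals. By Girsanov's theorem, the closed loop has a unique law $\mathbb P_\theta$. Its density on $[0,t]$ with respect to pure noise is

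$$\exp\Big(s^{-2}\sum_j\int_0^te^\top dZ_j-\frac1{2\gamma^2}\int_0^t\|e\|^2\Big).\tag{17}$$

For a deterministic continuous path $\xi$, let $M_t[\xi]$ be the expectation of $\bar w(t)$ when the policy is fed the records $Z_j=\int\xi+sv_j$. The first lemma shows that noise limits the sensitivity of this mean response, even for discontinuous policies.

**Lemma 5.2.** For every bounded policy,

$$\|M_t[\xi]-M_t[\xi']\|\le\frac{\sqrt{2/\pi}}{sN}\sum_i\Big(\sum_j\int_0^{(t-\ell_{ij})_+}\|\xi-\xi'\|^2\Big)^{1/2}.$$

*Proof.* For node $i$, apply (F2) with $\varphi_j=(\xi-\xi')/s$ on $[0,(t-\ell_{ij})_+]$ and $\varphi_j=0$ afterward. The mean of a vector in the unit ball changes by at most twice the total variation distance. Averaging over $i$ gives the claim. ∎

In closed loop, $e$ depends on every noise source, and the nodes may use it to signal to each other. The next lemma shows that $\bar w$ nevertheless stays close to the mean response evaluated along the realized path.

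**Lemma 5.3.** For every bounded policy, every $\theta$ and all $t\ge0$,

$$\mathbb E_\theta\|\bar w(t)-M_t[e]\|\le C\gamma\,\mathrm e^{t/4}.$$

*Proof.* Let $W$ be an additional independent Brownian motion in $\mathbb R^n$. Let $K(t)\triangleq K_0\mathrm e^{t/6}$, where $K_0^2=\max\{1,48n\beta b/s^2\}\le C$. Define an observer, used only in this proof, by $\tilde e(0)=\theta$ and

$$d\tilde e=(\tilde e-M_t[\tilde e])\,dt+(1+K)(\Delta\,dt+\gamma\,dW),\qquad\Delta\triangleq e-\tilde e .$$

It is well defined because $M_t$ is Lipschitz by Lemma 5.2. With $q\triangleq\bar w-M_t[\tilde e]$,

$$d\Delta=-(K\Delta+q)\,dt-(1+K)\gamma\,dW.\tag{18}$$

Let $Y(t)\triangleq\mathbb E\|\Delta(t)\|^2$.

Since $\|q\|\le2$, on any bounded interval $\Delta$ is the sum of a bounded process and a Gaussian process. Thus (F1) provides a measure $\mathbb Q$ under which

$$\tilde v_j=v_j+s^{-1}\!\int\Delta\quad(j\in V),\qquad\tilde W=W+\gamma^{-1}\!\int\Delta$$

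are independent Brownian motions on $[0,t]$. Because $N/s^2=\gamma^{-2}$, the relative entropy is $D(t)=\gamma^{-2}\int_0^tY$.

In terms of the new Brownian motions,

$$d\tilde e=(\tilde e-M_t[\tilde e])\,dt+(1+K)\gamma\,d\tilde W,\qquad dZ_j=\tilde e\,dt+s\,d\tilde v_j .$$

Hence, $\tilde e$ is a functional of $\tilde W$ alone. Under $\mathbb Q$ and given $\tilde W$, (F3) applies to each coordinate of $q(t)$ with $B=B(t)$. The entropy inequality in (F1) then gives

$$\mathbb E\|q(t)\|^2\le\frac{4nB(t)}N\big(D(t)+1\big)\le\frac{\gamma^2K(t)^2}{12}\big(D(t)+1\big).\tag{19}$$

Applying Itô's formula and Young's inequality to (18), and then using (19), yields

$$\dot Y\le-KY+K^{-1}\mathbb E\|q\|^2+4nK^2\gamma^2\le K(Y^*-Y),$$

where $Y^*\triangleq\gamma^2\big((D+1)/12+4nK\big)$. Since $Y^*$ is nondecreasing and $Y(0)=0$, we have $Y\le Y^*$. That is,

$$\dot D\le(D+1)/12+4nK_0\mathrm e^{t/6},$$

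so $D+1\le C\mathrm e^{t/6}$. By (19), $\mathbb E\|q(t)\|^2\le C\gamma^2\mathrm e^{t/2}$. By Lemma 5.2,

$$\mathbb E\|M_t[e]-M_t[\tilde e]\|^2\le s^{-2}B(t)\gamma^2D(t)\le C\gamma^2\mathrm e^{t/2}.$$

The triangle and Cauchy–Schwarz inequalities complete the proof. ∎

Call a locally absolutely continuous path $\xi$ *$\nu$-regular* if

$$\dot\xi=\xi-M_t[\xi]+p,\qquad\int_0^\infty\mathrm e^{-t/3}\|p\|\,dt\le\nu .$$

Below the critical radius, regular paths separate.

**Lemma 5.4.** If $\xi$ and $\xi'$ are $\nu$-regular and $\|\xi(0)-\xi'(0)\|>2\nu/\varepsilon$, then $\|\xi(t)-\xi'(t)\|>2\nu\,\mathrm e^{t/3}$ for all $t\ge0$.

*Proof.* Let $\omega(t)\triangleq\mathrm e^{-\lambda_*t}\|\xi(t)-\xi'(t)\|$ and $\omega^*(t)\triangleq\max_{[0,t]}\omega$. Lemma 5.2 and the equality in (6) give

$$\mathrm e^{-\lambda_*t}\|M_t[\xi]-M_t[\xi']\|\le\frac{\Lambda(\lambda_*)}{s\sqrt{\pi\lambda_*}}\,\omega^*=(1-\varepsilon)(1-\lambda_*)\,\omega^* .$$

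Since $\lambda_*\ge1/3$, almost everywhere on $\{\omega>0\}$,

$$\dot\omega\ge(1-\lambda_*)\big(\omega-(1-\varepsilon)\omega^*\big)-\mathrm e^{-t/3}(\|p\|+\|p'\|).\tag{20}$$

Suppose that $t_1$ is the first time at which $\omega=(1-\varepsilon)\omega^*$. The first term on the right of (20) is nonnegative on $[0,t_1]$. Integrating from a maximizer of $\omega$ on $[0,t_1]$ gives

$$\omega(t_1)\ge\omega^*(t_1)-2\nu>(1-\varepsilon)\omega^*(t_1),$$

which is a contradiction. Therefore, $\omega>(1-\varepsilon)\omega(0)>2\nu$ at all times, and the claim follows from $\lambda_*\ge1/3$. ∎

**Theorem 5.5.** Let Assumption 3.1 hold and consider the nominal plant. For every $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $(n,\beta,r,\varepsilon,\alpha)$, with the following property. For every admissible controller and every $t_0\ge0$, the probability that the team holds the radius $(1-\varepsilon)R_c$ on

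$$\Big[t_0,\ t_0+\frac{C_\alpha}a\log\frac{2N}b\Big]$$

is at most $\alpha$.

*Proof.* We use normalized units and condition on the seed.

*Reduction to bounded policies.* Project each $w_i(t)$ onto the unit ball for $t\ge t_0$, and onto a ball of radius $H_0$ for $t<t_0$. By Girsanov's theorem, the original and projected loops have the same law until a projection first acts. The probability that this happens before $t_0$ tends to zero as $H_0\to\infty$. From $t_0$ on, no projection acts while the radius is held. It therefore suffices to bound, uniformly in $H_0$, the probability that the projected loop keeps $\|e\|\le1$ on the interval.

*One block.* Consider any bounded policy. Since $1/4<1/3$, Lemma 5.3 and Markov's inequality give $\nu=C_2\gamma$ such that, for every $\theta$, the path $e$ is $\nu$-regular with $\mathbb P_\theta$-probability at least $1/2$.

For $H\ge1$, let $T\triangleq\max\{1,3\log(3H/\nu)\}$. Call $\theta$ *safe* if $\mathbb P_\theta(\|e(T)\|\le3H)>1/2$. Each safe point starts a $\nu$-regular path with $\|\xi(T)\|\le3H$. Since $2\nu\mathrm e^{T/3}\ge6H$, Lemma 5.4 shows that the safe points form a set of diameter at most $2C_2\gamma/\varepsilon$.

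Now let the initial error be Gaussian with any mean and covariance $\Sigma I_n$, where $\Sigma\ge\min\{r^2,2\}\gamma^2$. Its first coordinate avoids any given interval of length $2C_2\gamma/\varepsilon$ with probability at least $c$. Thus

$$\mathbb P(\|e(T)\|>3H)\ge p_0,\tag{21}$$

where $p_0>0$ depends only on $(n,\beta,r,\varepsilon)$.

*Repeating the block.* Let $\mathcal G_t$ be generated by all records up to time $t$. The integral in (16) is $\mathcal G_t$-measurable, so the exponent in (17) is quadratic in $\theta$. By Bayes' rule, $e(t)$ given $\mathcal G_t$ is Gaussian with covariance $\Sigma(t)I_n$, where

$$\frac{\gamma^2}{\Sigma(t)}=\frac{\mathrm e^{-2t}}{r^2}+\frac{1-\mathrm e^{-2t}}2 .$$

Hence, $\Sigma(t)$ lies between $r^2\gamma^2$ and $2\gamma^2$, whatever the policy.

For $t\ge t_0$, freezing the records up to time $t$ leaves a bounded policy for the future increments, with the same delays. The density (17) factors at time $t$. Therefore, (21) applies conditionally on $\mathcal G_t$.

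Let $t_j=t_0+jT$ and $\hat e_j=\mathbb E[e(t_j)\mid\mathcal G_{t_j}]$. Since $\gamma\le C$, Chebyshev's inequality gives

$$\mathbb P(\|e(t_j)-\hat e_j\|>H\mid\mathcal G_{t_j})\le C_3/H^2 .$$

If $C_3/H^2\le p_0/2$, then (21) yields $\mathbb P(\|\hat e_j\|>2H\mid\mathcal G_{t_{j-1}})\ge p_0/2$.

If $\|e(t_j)\|\le1$ for $j=1,\dots,j_0$, then either every $\|\hat e_j\|$ is at most $2H$ or some estimation error exceeds $H$. The probability of this is at most

$$(1-p_0/2)^{j_0}+C_3j_0/H^2 .$$

Choose $j_0$ and then $H$ to make the sum at most $\alpha$. Since $\nu\ge c\sqrt{b/N}$, we have $j_0T\le C_\alpha\log(2N/b)$. ∎

**Remark 5.6.** The ultimate bound in [1] controls $e$ and $\eta_i=k_1e-w_i$, where $k_1>0$. Suppose that all of these have norm at most $U$ for the nominal plant. If $k_1\le2$, then $\|w_i\|\le3U$. If $k_1>2$, the equation $\dot e=a((1-k_1)e+\bar\eta)$ gives $k_1\|e\|\le(k_1\mathrm e^{1-k_1}+2)U\le3U$ after time $1/a$, so $\|w_i\|\le4U$. With the sensors (3) and under Assumption 3.1, Theorem 5.5 therefore rules out sustaining $U\le(1-\varepsilon)R_c/4$, for every admissible choice of gains, GNN and update law.

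## VI. Examples

We evaluate (1) for three communication patterns.

*A fixed latency on any graph.* In the latency model, suppose that $Ng_0\tau\ge3\log N$. For fixed $g_0$ and $\tau>0$, this holds for all large $N$. The count in Assumption 3.1 equals one for $t<a\tau$ and is at most $N\le\mathrm e^{t/3}$ afterward, so we may take $\beta=1$. Also, $1\le\Lambda(\lambda)^2\le1+1/N$ on $[1/3,1]$. Since $\max_\lambda\lambda(1-\lambda)^2=4/27$ on $(0,1]$,

$$R_c=\big(1+O(1/N)\big)\,\sigma\sqrt{\frac{4\pi g_0N}{27}}$$

on every graph, including the complete graph. Once $a\tau>L$, the controller (12) sends no messages. For large teams, message passing with a fixed latency therefore does not improve even the leading constant. In contrast, instantaneous access to all sensors gives a steady-state estimation variance of $2\sigma^2g_0$ per coordinate, independent of $N$.

*A $k$-layer receptive field.* Suppose that the sizes $|\overline{\mathcal N}_i^k|$ differ by a factor of at most $\beta$. Then Assumption 3.1 holds, $\Lambda$ is constant, and

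$$R_c=\sigma\sqrt{\frac{4\pi g_0N}{27}}\ \Big/\ \Big(\frac1N\sum_i|\overline{\mathcal N}_i^k|^{1/2}\Big).$$

To hold a radius independent of $N$, each node must see a constant fraction of the team. This takes order $N$ layers on a ring, and at least order $\log N$ layers when the degrees are bounded.

*A ring with short latency.* Let $N$ be even, let $\ell=a\tau$, and suppose that $\ell N\ge1$. Summing the geometric series gives $\Lambda(\lambda)^2=\coth(\lambda\ell)(1-\mathrm e^{-\lambda\ell N})$. The count in Assumption 3.1 is at most $1+2t/\ell$, so $\beta=5$ suffices. If $\ell\to0$ and $\ell N\to\infty$, then

$$R_c\sim\tfrac14\,\sigma g_0N\sqrt{\pi\tau}.$$

In this regime, the critical radius is proportional to the size of the team.

## VII. Conclusion

We determined the asymptotically smallest radius that a team with noisy sensors can hold around a target with constant repulsive gain, under a neighborhood growth condition and when each node effectively pools $o(N)$ sensors. The lower bound covers all admissible controllers and holds even when the dynamics are known, so learning cannot improve it. A saturated matched filter attains it and tolerates bounded unknown dynamics. The exact limits for a widely uncertain gain, for mean-square costs and for neighborhoods that grow faster than Assumption 3.1 permits remain open.
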